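\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pa}{\mathsf{Pa}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vS}{\vec{S}}

\begin{document}
\title{Learning Atomic Interventions from Fewer Samples than Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
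We ask how many observational samples are needed to learn the effect of an atomic intervention in a causal Bayesian network with hidden variables. Let the known graph have $n$ observable variables over an alphabet of size $q$, in-degree $d$, and c-components of size at most $k$. Assuming identifiability and $\alpha$-strong positivity, Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran (ICML 2020) learn an evaluator and a generator with total variation error $\eps$ from $\tilde O(q^{2kd}n/(\alpha^k\eps^2))$ samples. Under the same assumptions, we show that the product $kd$ in the exponent can be replaced by the sum $k+d$, at the price of a second factor $n/\eps^2$.
\begin{enumerate}
\item[(i)] [Samples] It suffices to take
\[
\tilde O\Big(\frac{n}{\alpha\eps^2}\cdot\min\Big\{\big(1+(q-1)q^d\big)^k,\ \frac{q^{k+d}\,n}{\eps^2}\Big\}\Big)
\]
samples. For $q=2$ and $k=d=\log_2 n$, this lowers $n^{\Theta(\log n)}$ to $\tilde O(n^4)$.
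\item[(ii)] [Time] If the running time must be polynomial in $q^{kd}$, the exponent $d\lceil k/2\rceil+3k$ is attainable. Under the noisy XOR hypothesis, its leading term cannot be reduced below $dk/2$.
\end{enumerate}
We prove a lower bound that matches (i) up to logarithmic factors, jointly in all six parameters, whenever $q\ge k$. For smaller alphabets it matches outside one range of values of $n/\eps^2$, and inside that range it is off by at most a further factor $(q/(q-1))^k$. We also obtain the exponent $k+d$ under an overlap condition weaker than strong positivity.
\end{abstract}

\section{Introduction}

Suppose that we have records of many patients and wish to predict what would happen if all of them were given one treatment. The records also reflect causes that nobody measured, such as a genetic trait that acts on several symptoms at once. Even when the prediction is determined by the distribution of the records, these hidden causes make it harder to estimate. This paper is about how much harder.

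We work with Pearl's \emph{causal Bayes nets} \cite{Pearl}. Each observable variable in a set $\vec V$ is drawn from a conditional distribution given its parents, some of which may be hidden. The resulting law $P$ of $\vec V$ is the \emph{observational distribution}. An \emph{atomic intervention} replaces the mechanism of one variable $X$ by a constant $x$, and gives the other observables a new law $P_x$. Tian and Pearl \cite{TP} found the graphs on which $P$ determines $P_x$. Bhattacharyya et al.\ \cite{BGKMV} posed two finite-sample problems. From samples of $P$, one must describe a distribution $\hat P$ close to $P_x$ in a form that supports the following tasks.
\begin{enumerate}
\item \textbf{(Evaluation)} Compute $\hat P(\vec w)$ for a given assignment $\vec w$.
\item \textbf{(Generation)} Produce independent samples of $\hat P$.
\end{enumerate}

Their solution rewrites $P$ as an ordinary Bayes net and fills in its tables. If $k$ variables are tied together by hidden causes and each has $d$ observable parents, then a table has size exponential in $kd$. This cost looks unavoidable, since the model really has that many free parameters. However, the lower bound of \cite{BGKMV} is exponential only in $d$, and that paper asks for the gap to be closed.

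We show that neither exponent is the full answer. A hidden cause is chosen without knowledge of the observable parents. As a result it can be replaced, with small error, by a random choice from a short list of deterministic behaviors. This gives a sample complexity that is exponential in $k+d$ and quadratic in $n/\eps^2$. The quadratic growth is real. It gives way to the familiar linear growth only when $n/\eps^2$ is so large that counting parameters is the better bound.

\section{Our Contributions}

The causal graph is an acyclic directed mixed graph (ADMG) $G$ on $n$ observable variables with values in $\Sigma=\{0,\dots,q-1\}$, where $q\ge2$. A bidirected edge stands for a hidden parent of its two endpoints. The connected components $\vS_1,\dots,\vS_\ell$ of the bidirected edges are the \emph{c-components}, and $X\in\vS_1$. Each has at most $k$ vertices, and each vertex has at most $d\ge1$ observable parents. We write $\Pa^+(\vS)$ for $\vS$ together with its observable parents. The two assumptions of \cite{BGKMV} are as follows.

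\begin{assumption}[Identifiability]\label{ass:id}
The set $\vS_1$ contains no child of $X$.
\end{assumption}
\begin{assumption}[$\alpha$-strong positivity]\label{ass:pos}
Each assignment to $\Pa^+(\vS_1)$ has probability greater than $\alpha$ under $P$.
\end{assumption}

The learner knows $G$, $x$ and $\alpha$. The hidden variables may take arbitrarily many values. Throughout, we put
\[
\Delta=\big(1+(q-1)q^d\big)^k\le q^{k(d+1)}\le q^{2kd}.
\]
The notation $\tilde O$ hides factors polynomial in $k$, $d$ and $\log(nq/(\alpha\eps))$. These are polylogarithmic in the sample bounds themselves. Running times count arithmetic operations.

\subsection{Algorithms}

Our main result is the following.

\begin{theorem}[Evaluation and Generation]\label{thm:main}
Let Assumptions \ref{ass:id} and \ref{ass:pos} hold, and let $\eps,\delta\in(0,1)$. From
\[
m=\tilde O\Big(\frac{n}{\alpha\eps^2}\Big(\min\Big\{\Delta,\ \frac{q^{k+d}\,n}{\eps^2}\Big\}+\log\frac1\delta\Big)\Big)
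\]
samples of $P$, and in time $\tilde O(mn)+n\,q^{O(kq^d)}\,\mathrm{polylog}(m)$, one can compute a distribution $\hat P$ such that, with probability at least $1-\delta$, $\KL(P_x,\hat P)\le\eps^2$ and hence $\dtv(P_x,\hat P)\le\eps$. Each evaluation of $\hat P$ and each sample from it costs $O(nq(kd+k))$ time.
\end{theorem}

The first term of the minimum already improves the bound $\tilde O(q^{2kd}n/(\alpha^k\eps^2))$ of \cite{BGKMV}. The second term is the main point. It can be far smaller than the number of parameters of a single c-component, and for fixed $q$ it is polynomial whenever $k,d=O(\log n)$.

For fixed $k,d,q$ the algorithm runs in time nearly linear in its input, but its dependence on $d$ is doubly exponential. A relaxation restores the dependence $q^{O(kd)}$ of \cite{BGKMV} and keeps about a square-root saving over $\Delta$.

\begin{theorem}\label{thm:sdp}
The conclusion of Theorem \ref{thm:main} can also be reached with
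\[
m=\tilde O\Big(\frac{n}{\alpha\eps^2}\Big(\min\Big\{\Delta,\ \frac{q^{d\lceil k/2\rceil+3k}\,n^2}{\eps^4}\Big\}+\log\frac1\delta\Big)\Big)
\]
samples and in time $\tilde O(mn)+n\,q^{O(kd)}\,\mathrm{polylog}(m)$.
\end{theorem}

Assumption \ref{ass:pos} forces $1/\alpha>q^{|\Pa^+(\vS_1)|}$. So when the component of $X$ is itself large, the product $kd$ can return through $\alpha$. A weaker assumption avoids this. Run the model as usual, except that the children of $X$ see the constant $x$ in place of the value of $X$. Let $\nu_j$ be the joint law of $\vS_j$ and the values of the observable parents that its members see.

\begin{assumption}[$\beta$-overlap]\label{ass:ov}
For every $j$, the marginal of $P$ on $\Pa^+(\vS_j)$ is pointwise at least $\beta\nu_j$.
\end{assumption}

\begin{theorem}\label{thm:ov}
Under Assumptions \ref{ass:id} and \ref{ass:ov}, with $\beta$ known, the conclusion and time bound of Theorem \ref{thm:main} hold with
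\[
m=\tilde O\Big(\frac{n}{\beta\eps^2}\Big(\min\Big\{\Delta,\ \frac{q^{k+d}\,n}{\beta\eps^2}\Big\}+\log\frac1\delta\Big)\Big),
\]
where $\beta$ replaces $\alpha$ in the hidden logarithms.
\end{theorem}

Section \ref{sec:ov} shows that strong positivity implies overlap with $\beta=\alpha$, and that $\beta$ can be a constant however large $k$ and $d$ are.

\subsection{Lower Bounds}

To see where a second factor $n/\eps^2$ comes from, consider two $\pm1$-valued variables $Y_0,Y_1$ with blocks of parents $A_0,A_1$, where $A_1$ takes $b$ values. Let their hidden parent be a random table $F$ of $b$ signs. Put $Y_1=F(A_1)$, and give $Y_0$ a mean of about $b^{-1/2}\sum_u\theta_{A_0,u}F(u)$, where the $\theta$'s are unknown signs. The correlation of $Y_0$ and $Y_1$ given their parents is then about $b^{-1/2}\theta_{A_0,A_1}$. In a product of order $n$ such pairs, errors of size $\eps/\sqrt n$ matter. With $b\approx n/\eps^2$, the learner must therefore recover about $q^dn/\eps^2$ signs per pair. The next theorem develops this example.

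\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ with the following property. Let $q\ge2$, $k,d\ge1$, $0<\alpha<1/q$, $0<\eps\le10^{-3}$ and $n\ge\kappa:=C(kd\ln q)^2$. Put $s=n/(\kappa\eps^2)$ and
\[
\omega=\begin{cases}(1-1/q)^k&\text{if }q^{d(k-1)(1-1/q)}<s<q^{d(k-1)},\\ 1&\text{otherwise.}\end{cases}
\]
There is an ADMG with parameters $n,k,d$ that satisfies Assumption \ref{ass:id}, on which learning $P_x$ to total variation error $\eps$ with probability $2/3$, for all $\alpha$-strongly positive models, requires
\[
\Omega\Big(\frac{\omega}{k^2d}\cdot\frac{n}{\alpha\eps^2}\cdot\min\{\Delta,\ q^{k+d}s\}\Big)
\]
samples.
\end{theorem}

Thus Theorem \ref{thm:main} is optimal up to logarithmic factors when $\omega=1$. It is also optimal for every $s$ when $q\ge k$, since then $\omega\ge1/4$. For example, with $q=2$, $k=d=\log_2n$ and small constants $\alpha,\eps$, the sample complexity is $\tilde\Theta(n^4)$. We do not close the remaining factor $1/\omega\le2^k$ for small alphabets in the middle range.

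Our last result explains why Theorem \ref{thm:sdp} needs more samples. It is conditional on a standard average-case hypothesis, also called sparse LPN, which goes back to \cite{Feige,Alek}.

\begin{assumption}[Noisy $k$-XOR hypothesis]\label{ass:xor}
Fix any $c>0$, and draw $N^{k/2-c}$ independent uniform $k$-subsets $I$ of $[N]$, each with a label. No $\mathrm{poly}(N)$-time algorithm distinguishes, with constant advantage, independent uniform labels from the labels $\bigoplus_{i\in I}\sigma_i$, each flipped independently with probability $1/10$. Here $\sigma\in\{0,1\}^N$ is uniform and hidden.
\end{assumption}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$ and $c>0$, and let $q=2$, $\alpha=1/3$, $\eps=1/10$. Under Assumption \ref{ass:xor}, no algorithm solves the evaluation or the generation problem with probability $2/3$ using $2^{d(k/2-c)}n^{O(1)}$ samples, if both the algorithm and its output run in time $(n2^d)^{O(1)}$.
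\end{theorem}

For even $k$, this matches the coefficient of $d$ in Theorem \ref{thm:sdp}.

\subsection{Previous Work}

The closest work is \cite{BGKMV}, which gives the upper bound quoted above and a lower bound of $\Omega(nq^d/(\alpha\eps^2))$. We keep its device of representing $P_x$ as a marginal of a Bayes net, and its use of a rare treatment value in the lower bound. Bhattacharyya, Gayen, Kandasamy, Raval and Vinodchandran \cite{BGKRV} extended the upper bound to interventions on several variables. For one variable, the leading term of their bound is $\tilde O(nq^{kd+2k+d}/(\alpha^k\eps^2))$, and they leave the dependence on $d,k,\alpha$ and $q$ open. We know of no published bound under these assumptions that avoids a factor $q^{kd}$.

Several of our tools are classical. The representation of hidden variables by random response functions is due to Balke and Pearl \cite{BP}. Mixtures of such functions form the local polytope of Bell nonlocality, where the dimension count $\Delta-1$ is known \cite{Pironio}. Evans \cite{Evans} determined the dimension of general discrete hidden variable models. Sparsifying a mixture by sampling is Maurey's method \cite{Pisier}, which Li and Barron \cite{LB} adapted to density estimation. Analyzing maximum likelihood over a convex class through a bounded likelihood ratio is a technique of van de Geer \cite{vdG}.

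The three exponents $d$, $kd/2$ and $kd$ have counterparts in tensor completion. Ghadermarzy, Plan and Y{\i}lmaz \cite{GPY} obtain a sample size linear in the side length from the convex hull of rank-one sign tensors. Our relaxation combines the square unfolding of Mu, Huang, Wright and Goldfarb \cite{MHWG} with the max-norm analysis of Srebro and Shraibman \cite{SS}. Barak and Moitra \cite{BM} connected the square-root barrier to random XOR, and Theorem \ref{thm:hard} carries that connection over to causal models.

Our setting adds three difficulties. The parents of a c-component can be descendants of its own members, so the entry being observed depends on the response. Probabilities can be arbitrarily small. Finally, the error is measured under a distribution that we cannot sample.

\section{Preliminaries}

\paragraph{Notation.} Fix a topological order $V_1,\dots,V_n$. We use $\vec w$ for an assignment to $\vec V\setminus\{X\}$ and $\vec w\circ x$ for its extension by $X=x$. A function of some of the variables is also regarded as a function of all of them. Logarithms in $\KL$ are natural. We use two known inequalities.

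\begin{fact}[{\cite[Lemma 5]{BiM}}]\label{fact:kl}
If two distributions satisfy $p\le Bp'$ pointwise, then $\KL(p,p')\le(2+\ln B)\sum_a(\sqrt{p(a)}-\sqrt{p'(a)})^2$.
\end{fact}
\begin{fact}[Grothendieck's inequality; see \cite{SS}]\label{fact:gro}
If real vectors $y_a,z_b$ have Euclidean norm at most $1$, then the matrix $(\langle y_a,z_b\rangle)_{a,b}$ is a convex combination of matrices $2\sigma\sigma'^{\top}$, where $\sigma,\sigma'$ have entries $\pm1$.
\end{fact}

\paragraph{Causality.} A causal Bayes net on $G$ has one finite-valued hidden variable for each bidirected edge, and these are independent. Each $V_i$ has a conditional distribution given its observable and hidden parents. The \emph{Q-factor} of $\vS_j$ is
\[
Q_j(\vec v)=\sum_{\vec u}\Pr[\vec u]\prod_{V_i\in\vS_j}\Pr[v_i\mid\vec v_{\Pa(V_i)},\vec u].
\]
It depends only on $\Pa^+(\vS_j)$. Under Assumption \ref{ass:id} we have the formulas of \cite{TP}:
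\begin{equation}\label{eq:tp}
P=\prod_jQ_j,\qquad P_x(\vec w)=R(\vec w)\prod_{j\ge2}Q_j(\vec w\circ x),\qquad R(\vec w):=\sum_{x'}Q_1(\vec w\circ x').
\end{equation}
These need no positivity. Different components use disjoint sets of hidden variables, and summing $Q_1$ over $x'$ just deletes the mechanism of $X$, because $X$ has no child in $\vS_1$.

\paragraph{Kernels.} Let $\vS$ be a c-component. For $V_i\in\vS$, put $\vec Z_i=\Pa^+(\vS)\cap\{V_1,\dots,V_{i-1}\}$. A \emph{kernel} for $\vS$ is a function on $\Sigma^{\Pa^+(\vS)}$ of the form $K=\prod_{V_i\in\vS}p_i(v_i\mid\vec v_{\vec Z_i})$, where the $p_i$ are conditional distributions. A \emph{response function} is a tuple $f$ of maps $f_i:\Sigma^{\Pa(V_i)}\to\Sigma$, one for each $V_i\in\vS$. It defines the kernel
\[
K_f(\vec v)=\prod_{V_i\in\vS}\one[f_i(\vec v_{\Pa(V_i)})=v_i].
\]
There are at most $q^{kq^d}$ response functions. Let $\cL_\vS$ be the convex hull of the $K_f$.

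\begin{lemma}\label{lem:ker}
The kernels for $\vS$ are exactly the nonnegative solutions of an explicit system of $q^{O(kd)}$ linear equations. In particular, they form a convex set. The set $\cL_\vS$ contains the Q-factor of $\vS$ and the constant $q^{-|\vS|}$.
\end{lemma}
\begin{proof}
Let $\vS=\{V_{i_1},\dots,V_{i_r}\}$ in topological order, and let $K^{(t)}$ be the sum of $K$ over $v_{i_{t+1}},\dots,v_{i_r}$. The equations say that $K^{(0)}=1$ and that, for $t\ge1$, $K^{(t)}$ does not depend on variables after $V_{i_t}$. Every kernel satisfies them. Conversely, for a nonnegative solution take $p_{i_t}=K^{(t)}/K^{(t-1)}$, or the uniform distribution where the denominator vanishes.

For the Q-factor, draw $\vec u$, and then draw every entry $f_i(a)$ independently from $\Pr[\,\cdot\mid a,\vec u]$. Then $\E K_f$ is the Q-factor. A uniformly random $f$ gives the constant.
\end{proof}

Given any kernels $K_1,\dots,K_\ell$, one for each component, both
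\begin{equation}\label{eq:bn}
\prod_jK_j(\vec v)\qquad\text{and}\qquad K_1(\vec w\circ x')\prod_{j\ge2}K_j(\vec w\circ x)
\end{equation}
are Bayes nets on $\vec V$, the second as a function of $\vec w\circ x'$. Indeed, each has one conditional distribution per variable given earlier variables. For $K_j=Q_j$ we call the second net $D_x$, as in \cite{BGKMV}. Its marginal on $\vec w$ is $P_x$. The law $\nu_1$ is the marginal of $D_x$ on $\Pa^+(\vS_1)$. For $j\ge2$, $\nu_j$ is the law of $(\vec w\circ x)_{\Pa^+(\vS_j)}$ when $\vec w\sim P_x$.

The next notion captures all that we need to know about the rest of the graph, including directed paths that leave a component and return to it.

\begin{definition}
An \emph{environment} for $\vS$ is a function $\Pi\ge0$ on $\Sigma^{\Pa^+(\vS)}$ such that $\sum_a\Pi(a)K(a)=1$ for every kernel $K$.
\end{definition}

\begin{lemma}\label{lem:env}
Both $\nu_j$ and the marginal of $P$ on $\Pa^+(\vS_j)$ have the form $\Pi Q_j$ for some environment $\Pi$. Under Assumption \ref{ass:pos}, $Q_1>\alpha$ everywhere.
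\end{lemma}
\begin{proof}
In either product in \eqref{eq:bn}, put $K_i=Q_i$ for $i\ne j$. Let $\Pi(a)$ be the sum of the product of these other factors, over all assignments for which the argument of $K_j$ is $a$. The total mass is $\sum_a\Pi(a)K_j(a)$, and it equals $1$ for every kernel $K_j$.

Testing against the kernels $\one[\vec v_\vS=\vec s]$ shows that $\Pi\le1$. Hence $Q_1$ is at least the marginal of $P$ on $\Pa^+(\vS_1)$.
\end{proof}

\section{Efficient Estimation}

We estimate each Q-factor as a whole, by maximum likelihood over a convex set. We first show that the members of these sets have short randomized descriptions. We then turn this into a guarantee for one component, and finally assemble the components.

\subsection{Sketching a Q-factor}

Fix a component $\vS$ and $\tau\in(0,1]$, and put $\gamma=\tau q^{-|\vS|}$. Every environment satisfies $\sum_a\Pi(a)\gamma=\tau$.

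We begin with the relaxation used for Theorem \ref{thm:sdp}. Each factor of $K_f$ can be written as
\[
\one[v_i=0]+\sum_a\one[\vec v_{\Pa(V_i)}=a]\big(\one[v_i=f_i(a)]-\one[v_i=0]\big).
\]
It therefore lies in a space that does not depend on $f$ and is spanned by at most $1+(q-1)q^d$ explicit functions. Products of these functions, one for each $V_i\in\vS$, span a space $\mathcal E_\vS\supseteq\cL_\vS$ of dimension at most $\Delta$.

Split $\vS$ into parts $\vS',\vS''$ of size at most $\lceil k/2\rceil$. Let $\cR_\vS$ be the set of kernels $K\in\mathcal E_\vS$ that can be written as
\[
K(\vec v)=\big\langle y_{\vec v_{\Pa^+(\vS')}},\ z_{\vec v_{\Pa^+(\vS'')}}\big\rangle
\]
with vectors of norm at most $1$. This is a semidefinite condition on the Gram matrix of the vectors, so $\cR_\vS$ is convex. Each $K_f$ has such a representation with scalars in $\{0,1\}$. Hence $\cL_\vS\subseteq\cR_\vS$.

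\begin{definition}
A set $\cC$ of kernels has \emph{sketches of length $H$} if there is a set $\mathcal N$ of at most $e^H$ real functions with the following property. For each $K\in\cC$ there is a random $\tilde K\in\mathcal N$ such that, for all $a$,
\[
\E\tilde K(a)=K(a),\qquad \mathrm{Var}\,\tilde K(a)\le\gamma\,(K(a)+\gamma).
\]
\end{definition}

Sketches need not be kernels, or even nonnegative. They occur only in the analysis.

\begin{lemma}\label{lem:sk}
The following sketch lengths are attainable:
\begin{enumerate}
\item[(a)] $\lceil1/\gamma\rceil\,kq^d\ln q$ for $\cL_\vS$;
\item[(b)] $2\lceil4/\gamma^2\rceil\,q^{(d+1)\lceil k/2\rceil}$ for $\cR_\vS$;
\item[(c)] $\Delta\ln(2+\sqrt\Delta/\gamma)$ for both sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $K=\E K_f$, and average $\lceil1/\gamma\rceil$ independent copies of $K_f$. Since $K_f(a)\in\{0,1\}$, the variance at $a$ is at most $\gamma K(a)$.

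(b) Apply Fact \ref{fact:gro}, and average $\lceil4/\gamma^2\rceil$ independent copies of $2\sigma\sigma'^\top$. The variance is at most $\gamma^2$. Each sign vector has at most $q^{(d+1)\lceil k/2\rceil}$ entries.

(c) Let $r=\dim\mathcal E_\vS$. Choose points $a_1,\dots,a_r$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, every $K\in\mathcal E_\vS$ satisfies $K(a)=\sum_tc_t(a)K(a_t)$, with fixed coefficients $|c_t(a)|\le1$. Round the numbers $K(a_t)\in[0,1]$ independently and without bias to adjacent multiples of $1/\lceil\sqrt\Delta/\gamma\rceil$, and insert them in this formula. The variance is at most $r\gamma^2/\Delta\le\gamma^2$.
\end{proof}

\subsection{Learning One c-component}

Write $\hat\E$ for the average over a sample. The procedure $\mathrm{Fit}(\cC)$ finds a $K\in\cC$ that maximizes $\hat\E\ln(K+\gamma)$ to within $\tau^2\gamma^2/2$, and returns
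\[
\hat Q=\frac{K+\gamma}{1+\tau}.
\]
This is a kernel, being a convex combination of $K$ and the constant kernel. The next lemma allows the samples to come from a slightly incorrect distribution.

\begin{lemma}\label{lem:fit}
Let $\cC$ be a convex set of kernels with sketches of length $H$. Let $Q\in\cC$, and let $\nu=\Pi Q$ for an environment $\Pi$. Let $\mu$ be a distribution with $|\mu-\nu|\le\sqrt\tau\,\nu$ pointwise. Given $m\ge32(H+\ln(2/\delta))/\tau$ independent samples of $\mu$, with probability at least $1-\delta$ the output of $\mathrm{Fit}(\cC)$ satisfies
\[
\E_\nu\ln(Q/\hat Q)\le100\,\tau\ln(15q^k/\tau).
\]
\end{lemma}
\begin{proof}
Let $\varphi(t)=(t-1)/(t+1)$ for $t\ge0$, and $\varphi(t)=-1$ for $t<0$. For a real function $g$, put
\[
\phi_g=\varphi\Big(\frac{g+\gamma}{Q+\gamma}\Big)\in[-1,1].
\]
Also put $\xi=\gamma/(Q+\gamma)\in(0,1]$. Then $\E_\nu\xi\le\sum\Pi\gamma=\tau$. Since $\mu\le2\nu$, we have $\E_\mu\xi\le2\tau$.

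\emph{Step 1: a sketch nearly preserves $\phi_K$.} For $r>0$ and real $t$,
\[
|\varphi(t)-\varphi(r)|\le\frac{2|t-r|}{r+1},\qquad
-\frac{2(t-r)^2}{(r+1)^2}\le\varphi(t)-\varphi(r)-\varphi'(r)(t-r)\le\frac{(t-r)^2}{2r}.
\]
Indeed, for $t\ge0$ we have $\varphi(t)-\varphi(r)=2(t-r)/((r+1)(t+1))$, and the Taylor remainder equals $-2(t-r)^2/((r+1)^2(t+1))$. For $t<0$ the remainder is its value at $0$ plus $\varphi'(r)|t|$, and $0\le\varphi'(r)|t|\le2|t|\le(t-r)^2/(2r)$.

Fix $K\in\cC$. Apply these bounds with $r=(K+\gamma)/(Q+\gamma)$ and $t=(\tilde K+\gamma)/(Q+\gamma)$. Then $t$ has mean $r$ and variance at most $r\xi$. Using $4r\le(r+1)^2$, we obtain pointwise
\begin{equation}\label{eq:sk}
|\E_{\tilde K}\phi_{\tilde K}-\phi_K|\le\xi/2,\qquad \E_{\tilde K}\phi_{\tilde K}^2\le2\phi_K^2+2\xi.
\end{equation}

\emph{Step 2: uniform concentration.} Let $|g|\le1$. We have $e^y\le1+y+y^2$ on $[-1,1]$. Markov's inequality for $\exp(m\hat\E g/32)$ therefore shows that
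\[
\hat\E g\le\E_\mu g+\tfrac1{32}\E_\mu g^2+\tau
\]
except with probability $e^{-m\tau/32}$. With probability at least $1-\delta$, this holds simultaneously for $\xi$ and for all $\phi_{\tilde K}$ with $\tilde K\in\mathcal N$. Assume that it does. Then $\hat\E\xi\le4\tau$. Averaging over the sketch and using \eqref{eq:sk}, we get for every $K\in\cC$
\begin{align}
\hat\E\phi_K&\le\E_{\tilde K}\hat\E\phi_{\tilde K}+2\tau
\le\E_{\tilde K}\big[\E_\mu\phi_{\tilde K}+\tfrac1{32}\E_\mu\phi_{\tilde K}^2\big]+3\tau\notag\\
&\le\E_\mu\phi_K+\tfrac1{16}\E_\mu\phi_K^2+\tfrac{33}8\tau.\label{eq:unif}
\end{align}

\emph{Step 3: the population value.} Note that $\phi_K=(K-Q)/(K+Q+2\gamma)$. Let
\[
\Psi=\sum\Pi\,\frac{(K-Q)^2}{K+Q+2\gamma}.
\]
Then $\E_\nu\phi_K^2\le\Psi$. Write $2(Q+\gamma)=(K+Q+2\gamma)-(K-Q)$. Because $\sum\Pi(K-Q)=0$, this gives $\sum\Pi(Q+\gamma)\phi_K=-\Psi/2$, and so $\E_\nu\phi_K\le-\Psi/2+\tau$. Passing to $\mu$ by Cauchy--Schwarz,
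\[
\E_\mu\phi_K\le-\Psi/2+\tau+\sqrt{\tau\Psi}\le-\Psi/4+2\tau,\qquad\E_\mu\phi_K^2\le2\Psi.
\]
Thus \eqref{eq:unif} becomes $\hat\E\phi_K\le-\Psi/8+49\tau/8$.

\emph{Step 4: optimality.} Now let $K$ be the point found by $\mathrm{Fit}$, and let $r=(K+\gamma)/(Q+\gamma)$. Along the segment from $K$ to $Q$, the objective has initial derivative $\hat\E[1/r]-1$ and second derivative at least $-1/\gamma^2$. If the initial derivative exceeded $\tau$, moving a fraction $\tau\gamma^2$ of the way would gain more than $\tau^2\gamma^2/2$. Hence $\hat\E[1/r]\le1+\tau$. Since $\varphi(r)\ge(1-1/r)/2$, we get $\hat\E\phi_K\ge-\tau/2$. By Step 3, $\Psi\le53\tau$.

\emph{Step 5: conversion to KL.} Consider $\sqrt Q$, $\sqrt{Q+\gamma}$, $\sqrt{K+\gamma}$ and $\sqrt{\hat Q}$ in $L_2(\Pi)$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le|a-b|$, the three consecutive distances are at most $\sqrt\tau$, $\sqrt\Psi$ and $\sqrt\tau$. So $\sum\Pi(\sqrt Q-\sqrt{\hat Q})^2\le100\tau$. Both $\Pi Q$ and $\Pi\hat Q$ are distributions, and $Q/\hat Q\le2/\gamma$. Fact \ref{fact:kl} and $2e^2<15$ finish the proof.
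\end{proof}

\subsection{Evaluation and Generation for $P_x$}

In Lemma \ref{lem:sk}(a), the sketch length grows like $1/\tau$. Fitting under $P$ to an accuracy $\alpha$ times finer would therefore cost $\alpha^{-2}$. To pay only $\alpha^{-1}$, we first thin the samples so that their law is very close to $P_x$.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sdp}]
Let $\tau=\eps^2/(C'n\ln(nq^k/\eps))$, with the constant $C'$ large enough that $100n\tau\ln(15q^k/\tau)\le\eps^2$. Take $\cC_j=\cL_{\vS_j}$ for Theorem \ref{thm:main} and $\cC_j=\cR_{\vS_j}$ for Theorem \ref{thm:sdp}. By Lemma \ref{lem:sk}, these sets have sketches of a common length
\[
H=\tilde O(\min\{\Delta,q^{k+d}/\tau\})\qquad\text{and}\qquad H=\tilde O(\min\{\Delta,q^{d\lceil k/2\rceil+3k}/\tau^2\}),
\]
respectively. Put $m_1=O(k^2\log(1/(\alpha\delta))/(\alpha\tau))$ and $m_2=\lceil32(H+\ln(6n/\delta))/\tau\rceil$. The algorithm is as follows. It gives up if a step is undefined.
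\begin{enumerate}
\item From $m_1$ samples, form the empirical distribution $\bar P$ on $\Pa^+(\vS_1)$. Put $\hat Q_1=\prod_{V_i\in\vS_1}\bar P(v_i\mid\vec v_{\vec Z_i})$ and $\hat R(\vec w)=\sum_{x'}\hat Q_1(\vec w\circ x')$.
\item Draw $\lceil6m_2/\alpha\rceil$ new samples. Accept a sample $\vec w\circ x'$ with probability
\[
\one[x'=x]\cdot\frac{\alpha\,\hat R(\vec w)}{2\,\hat Q_1(\vec w\circ x)}.
\]
\item For each $j\ge2$, obtain $\hat Q_j$ by running $\mathrm{Fit}(\cC_j)$ on the first $m_2$ accepted samples.
\item Output $\hat P(\vec w)=\hat R(\vec w)\prod_{j\ge2}\hat Q_j(\vec w\circ x)$.
\end{enumerate}
The number of samples is as claimed.

\emph{The first component.} The set $\Pa^+(\vS_1)$ has fewer than $1/\alpha$ assignments, each of probability greater than $\alpha$. By the Chernoff bound, with probability $1-\delta/3$ all their empirical probabilities are correct within a factor $e^{\pm\sqrt\tau/(16k)}$. In the Bayes net $P=\prod_jQ_j$, the conditional distributions that make up $Q_1$ are $P(v_i\mid\vec v_{\vec Z_i})$. Hence $\hat Q_1/Q_1$ and $\hat R/R$ lie in $[e^{-\lambda},e^\lambda]$, where $\lambda=\sqrt\tau/8$. Condition on this event.

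\emph{The accepted samples.} Lemma \ref{lem:env} gives $\hat Q_1\ge\alpha/2$. Also $\hat R\le1$, because $\hat Q_1$ sums to $1$ over $\vec v_{\vS_1}$. So the acceptance probability is at most $1$. By \eqref{eq:tp}, the probability of drawing and accepting $\vec w\circ x$ is within a factor $e^{\pm2\lambda}$ of $(\alpha/2)P_x(\vec w)$. A sample is thus accepted with probability at least $\alpha/3$, and at least $m_2$ are accepted except with probability $e^{-m_2/4}\le\delta/3$. The accepted samples are independent, with a law $\mu$ that is within a factor $e^{\pm4\lambda}$ of $P_x$. In particular, $|\mu-P_x|\le\sqrt\tau P_x$. This inequality passes to marginals.

\emph{The error.} By Lemmas \ref{lem:env} and \ref{lem:fit} and a union bound, with probability $1-\delta/3$ we have $\E_{\nu_j}\ln(Q_j/\hat Q_j)\le100\tau\ln(15q^k/\tau)$ for all $j\ge2$. For the first component, let $u=\ln(\hat R/R)$. By \eqref{eq:bn}, $\hat R\prod_{j\ge2}Q_j$ is a distribution, so $\E_{P_x}e^u=1$. Therefore $\E_{P_x}[-u]=\E_{P_x}[e^u-1-u]\le\lambda^2\le\tau$. Adding the terms,
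\[
\KL(P_x,\hat P)=\E_{P_x}\ln\frac R{\hat R}+\sum_{j\ge2}\E_{\nu_j}\ln\frac{Q_j}{\hat Q_j}\le\eps^2.
\]
Pinsker's inequality gives the bound in total variation.

\emph{The running time.} Reading the samples and counting the assignments to each $\Pa^+(\vS_j)$ takes time $\tilde O(mn)+nq^{O(kd)}$. Given the counts, $\mathrm{Fit}$ maximizes a concave function that is $1/\gamma$-Lipschitz in the maximum norm of $K$. For $\cL_\vS$ we optimize over the simplex of at most $q^{kq^d}$ mixture weights. For $\cR_\vS$ we optimize over Gram matrices of order $q^{O(kd)}$, with diagonal at most $1$, subject to $K\in\mathcal E_\vS$ and the constraints of Lemma \ref{lem:ker}. Within the affine space given by the equations, this bounded feasible set contains a ball of radius $q^{-k}/4$ about $q^{-|\vS|}\one\one^\top+I/4$. In both cases the ellipsoid method \cite{GLS} finds a feasible point of the required accuracy in time polynomial in the size of the program and $\log(m/\gamma)$. This gives the stated bounds.

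Finally, $\hat P$ is a marginal of the second Bayes net in \eqref{eq:bn}, which has in-degree at most $kd+k$. We tabulate its conditional distributions as in Lemma \ref{lem:ker}. To evaluate $\hat P$, sum over the $q$ values of $x'$. To generate from it, sample in topological order and discard $X$. Each takes $O(nq(kd+k))$ time.
\end{proof}

\section{Lower Bounds}

Both proofs use the same \emph{gadget}. It has outputs $Y_0,\dots,Y_{k-1}$, with bidirected edges $Y_0\leftrightarrow Y_i$ for $i\ge1$. Each $Y_i$ has its own block $A_i$ of $d$ observable parents, and every vertex of a block has $X$ as its only parent. The variable $X$ has no parents and no bidirected edges. So $\vS_1=\{X\}$, and Assumption \ref{ass:id} holds. Put $M=q^d$.

\subsection{The Statistical Lower Bound}

The graph for Theorem \ref{thm:lb} consists of $X$ and $N=\lfloor(n-1)/(k(d+1))\rfloor$ disjoint gadgets. Any remaining vertices are isolated and constant.

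Let $\cF$ be the family of maps $a\mapsto e_0+\langle e,\mathrm{bin}(a)\rangle\bmod q$ from $\Sigma^d$ to $\Sigma$, indexed by their coefficients in $\mathbb Z_q$. Here $\mathrm{bin}$ is an injective encoding by $\lceil\log_2M\rceil$ bits. Two different encodings differ by $\pm1$ in some coordinate. Hence the values of a random member of $\cF$ are uniform and pairwise independent, for every $q$. Also $|\cF|=q^{1+\lceil\log_2M\rceil}\ge qM$. Put
\[
\Lambda=4\ln(400|\cF|^k)=O(kd\ln^2q),\qquad t=(300\eps)^2\le0.09,\qquad\tau=t/N.
\]
If $C$ is large enough, then $N\ge n/(4kd)$ and
\begin{equation}\label{eq:par}
N\ge\Lambda>23,\qquad\Lambda\tau s\le1.
\end{equation}

Call an integer \emph{admissible} if it is a product of $d$ integers from $\{1,\dots,q\}$. For every real $y\in[1,M]$ there is an admissible integer in $[y/2,y]$, namely $q^e\lfloor y/q^e\rfloor$ with $e=\lfloor\log_qy\rfloor$.

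\begin{lemma}\label{lem:lb}
Let $b_1,\dots,b_{k-1}$ be admissible. Let $\cT$ be a nonempty family of subsets of $\{1,\dots,k-1\}$ such that $\prod_{i\in T}b_i$ has the same value $B\le s$ for all $T\in\cT$. Put $L=\sum_{T\in\cT}(q-1)^{|T|+1}$. Then the learning task of Theorem \ref{thm:lb} requires $\Omega(NMBL/(\alpha\eps^2))$ samples.
\end{lemma}
\begin{proof}
\emph{The models.} Let $P(X=x)=\min\{2\alpha,1/q\}$, and spread the remaining mass evenly. Then Assumption \ref{ass:pos} holds. Let $\mathcal A_0=\Sigma^d$, and for $i\ge1$ let $\mathcal A_i\subseteq\Sigma^d$ be a product set of size $b_i$. If $X=x$, each block $A_i$ is uniform on $\mathcal A_i$. Otherwise all blocks equal $\vec 0$. The hidden variable on $Y_0\leftrightarrow Y_i$ is a uniform $F_i\in\cF$, and $Y_i=F_i(A_i)$ for $i\ge1$.

It remains to define $Y_0$. Let $\psi_0\equiv1,\psi_1,\dots,\psi_{q-1}$ be a real orthonormal basis for the uniform distribution on $\Sigma$. Then $\sum_{c\ge1}\psi_c(y)^2=q-1$ for every $y$. Let $J$ be the set of tuples $\iota=(T,(u_i,c_i)_{i\in T\cup\{0\}})$ with $T\in\cT$, $u_i\in\mathcal A_i$, $u_0\ne\vec0$ and $1\le c_i\le q-1$. Thus $|J|=(M-1)BL$. Define $\rho>0$ by $\rho^2L=\tau M/(M-1)\le2\tau$. For $\theta\in\{\pm1\}^J$, let
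\begin{align*}
g_\theta(a_0,y_0,F)&=\rho\sum_{\iota\in J}\theta_\iota\,\one[a_0=u_0]\,\psi_{c_0}(y_0)\prod_{i\in T}\psi_{c_i}(F_i(u_i)),\\
h_\theta(a,y)&=\rho\sum_{\iota\in J}\theta_\iota\prod_{i\in T\cup\{0\}}\one[a_i=u_i]\,\psi_{c_i}(y_i).
\end{align*}
For uniform $\theta$, each value of $g_\theta$ is a sum of independent signs with variance at most $\rho^2BL\le2\tau B$. Each value of $h_\theta$ is such a sum with variance at most $\rho^2L\le2\tau$. Each function has at most $|\cF|^k$ arguments. By Hoeffding's inequality, a union bound and \eqref{eq:par}, at least $99\%$ of all $\theta$ satisfy
\[
\|g_\theta\|_\infty^2\le\Lambda\tau B\le1,\qquad\|h_\theta\|_\infty^2\le\Lambda\tau\le t.
\]
Call these $\theta$ \emph{good}. Since $\sum_{y_0}g_\theta=0$, a good $\theta$ defines a mechanism $\Pr[y_0\mid a_0,F]=(1+g_\theta)/q$.

By pairwise independence, $\E[\psi_c(F_i(u))\mid F_i(a)=y]=\one[a=u]\psi_c(y)$ for $c\ge1$. So, given $X=x$, the gadget has density $1+h_\theta$ with respect to the uniform distribution on $\prod_i\mathcal A_i\times\Sigma^k$. Norms and expectations below refer to this uniform distribution and its powers. The products in the definition of $h_\theta$ are orthogonal, and each has squared norm $1/(MB)$. Therefore
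\[
\E h_\theta=0,\qquad\|h_\theta\|_2^2=\tau,\qquad\|h_\theta-h_{\theta'}\|_2^2=4\tau\,\mathrm{Ham}(\theta,\theta')/|J|.
\]
A model is specified by good vectors $\theta^1,\dots,\theta^N$, one per gadget. Its interventional distribution has density $W=\prod_{j=1}^N(1+h_j)$, where $h_j=h_{\theta^j}$ is evaluated on gadget $j$.

\emph{A packing.} The models make up a fraction at least $0.99^N\ge e^{-N/50}$ of $\{\pm1\}^{N|J|}$. A Hamming ball of radius $N|J|/4$ makes up a fraction at most $e^{-N|J|/8}$. A greedy choice gives at least $e^{N|J|/10}$ models at pairwise Hamming distance at least $N|J|/4$.

\emph{Separation.} Let $W,W'$ be two densities from the packing. In the expansion of $W-W'$, terms that involve different sets of gadgets are orthogonal. Keeping the terms with one gadget gives $\|W-W'\|_2^2\ge\sum_j\|h_j-h_j'\|_2^2\ge t$.

Next, $\E W^p=\prod_j(1+z_{p,j})$ for $p=2,3,4$, where
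\[
z_{2,j}=\tau,\qquad z_{3,j}=3\tau+\E h_j^3,\qquad z_{4,j}=6\tau+4\E h_j^3+\E h_j^4.
\]
The sums $\sum_j|z_{p,j}|$ are at most $t$, $4t$ and $11t$, respectively, and $11t\le1$. Whenever $\sum_j|z_j|\le1$, we have $|\prod_j(1+z_j)-1-\sum_jz_j|\le(\sum_j|z_j|)^2$. Hence
\[
\E(W-1)^4=\E W^4-4\E W^3+6\E W^2-3\le\sum_j\E h_j^4+(121+64+6)t^2\le192t^2,
\]
where we used $\E h_j^4\le t\tau$. So $\|W-W'\|_4\le8\sqrt t$. By H\"older's inequality,
\[
\|W-W'\|_1\ge\frac{\|W-W'\|_2^3}{\|W-W'\|_4^2}\ge\frac{\sqrt t}{64}.
\]
The total variation distance is thus at least $300\eps/128>2\eps$.

\emph{Information.} A successful learner identifies a uniformly random member of the packing with probability $2/3$. By Fano's inequality, the mutual information between that member and the $m$ samples is at least $N|J|/15-\ln2\ge N|J|/30$.

Let $P^0$ be the observational law for $\rho=0$. Every model agrees with $P^0$ when $X\ne x$, because $u_0\ne\vec0$. Bounding KL by $\chi^2$ in each gadget gives $\KL(P,P^0)\le2\alpha N\tau=2\alpha t$. The mutual information is therefore at most $2\alpha tm$. We conclude that $m\ge N|J|/(60\alpha t)$, and $|J|\ge MBL/2$.
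\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
It suffices to arrange $MBL\ge\omega\min\{\Delta,q^{k+d}s\}/(8k)$ in Lemma \ref{lem:lb}. Note that $s\ge1$. If $k=1$, take $\cT=\{\emptyset\}$, which gives $MBL=(q-1)M\ge\Delta/2$.

Let $k\ge2$. Choose integers $0\le j\le r\le k-2$ and an admissible $b$. Put $b_1=b$ and $b_2=\dots=b_{r+1}=M$, and let the other $b_i$ equal $1$. Let $\cT$ consist of all sets that contain $1$ and exactly $j$ of the indices $2,\dots,r+1$. Then
\[
B=bM^j,\qquad L=(q-1)^2\binom rj(q-1)^j\,q^{k-2-r}.
\]
For any integer $j_0\ge0$ with $s\le M^{j_0+1}$, we can choose $j\le j_0$ and $b$ so that $s/2\le B\le s$. Put $p=1-1/q$. There are three cases.

\emph{Case $s\le M^{(k-1)p}$.} Use $j_0=\lfloor(k-1)p\rfloor$. As $r$ runs from $0$ to $k-2$, the mode $\lfloor(r+1)p\rfloor$ of $\mathrm{Binomial}(r,p)$ takes every value from $0$ to $j_0$. Choose $r$ for which it equals $j$. Then $\binom rj(q-1)^j\ge q^r/k$, so $L\ge q^k/(4k)$ and $MBL\ge q^{k+d}s/(8k)$.

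\emph{Case $M^{(k-1)p}<s<M^{k-1}$.} Use $j_0=k-2$ and $r=j$. Then $L\ge(q-1)^k$, so $MBL\ge\omega q^{k+d}s/2$.

\emph{Case $s\ge M^{k-1}$.} Take $r=k-2$ and $b=M$, so that $B\le s$ for every $j$. Then
\[
MBL=((q-1)M)^2\binom{k-2}j((q-1)M)^j.
\]
By the binomial theorem, the best $j$ makes this at least $\Delta/(4k)$.
\end{proof}

\subsection{The Computational Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We may assume $c<1$. Take an XOR instance on $N$ variables, and let $M=2^d$ be the largest power of two with $kM\le N$. Fix $k$ disjoint groups of $M$ variables, each indexed by $\{0,1\}^d$. Keep the equations that have one variable in each group. An equation is kept with probability bounded below by a constant. A kept equation is a pair $(a,e)$, where $a=(a_0,\dots,a_{k-1})$ is uniform and $e$ is the label.

Write $\sigma_i(\cdot)$ for the hidden assignment on group $i$. Use one gadget, so that $n=k(d+1)+1$. Let $X$, all bits of the blocks and the hidden variables $U_1,\dots,U_{k-1}$ be independent fair bits. Set
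\[
Y_i=\sigma_i(A_i)\oplus U_i\quad(i\ge1),\qquad Y_0=\sigma_0(A_0)\oplus U_1\oplus\dots\oplus U_{k-1}\oplus\mathrm{Bern}(1/10).
\]
This model is $1/3$-strongly positive, and $P_x$ is the law of $(A,Y)$. Given $A$, the parity of $Y$ is a noisy XOR label, and $Y$ is uniform subject to its parity. So we can turn a planted equation $(a,e)$ into a sample of $P$ by adding a fair bit $X$ and a uniform $y$ of parity $e$.

Run the learner on the converted equations, and reject if it or its output exceeds the time bound. There are only $(2M)^k=\mathrm{poly}(N)$ pairs $(a,y)$. In the planted case, with probability at least $0.6$, we can therefore tabulate a distribution $P'$ with $\dtv(P',P_x)\le0.15$, by querying the evaluator or sampling the generator. Let $\hat e(a)$ be the parity of $y$ that has the larger mass under $P'(a,\cdot)$. The true XOR predicts the parity with probability $0.9$ under $P_x$, and so at least $0.75$ under $P'$. Hence $\hat e$ is correct with probability at least $0.75$ under $P'$, and at least $0.6$ under $P_x$.

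Accept if $\hat e$ is correct on at least $55\%$ of $d$ fresh kept equations. Planted instances are accepted with probability at least $0.6-o(1)$, and uniform labels with probability $o(1)$. The test runs in polynomial time and uses $M^{k/2-c}d^{O(1)}\le N^{k/2-c/2}$ equations for large $N$. This contradicts Assumption \ref{ass:xor}.
\end{proof}

\section{Estimation without Strong Positivity}\label{sec:ov}

We first compare the assumptions. Under Assumption \ref{ass:pos}, overlap with $\beta=\alpha$ is immediate for $j=1$. For $j\ge2$, we have $Q_1>\alpha\ge\alpha R$, so \eqref{eq:tp} gives $P(\vec w\circ x)\ge\alpha P_x(\vec w)$. Overlap follows by taking marginals.

Overlap can hold with a much larger constant. Suppose that $X$ has $r\ge1$ children, and that the mechanisms of $X$ and of these children give every value probability at least $c$. Then $Q_1(\vec w\circ x)\ge cR(\vec w)$, so $P(\vec w\circ x)\ge cP_x(\vec w)$. Changing the value seen by the children changes only $r$ mechanisms, so $P\ge c^rD_x$. Hence Assumption \ref{ass:ov} holds with $\beta=c^r$, whatever $k$ and $d$ are, and even if all other mechanisms are deterministic.

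\begin{proof}[Proof of Theorem \ref{thm:ov}]
Let $\tau=\beta\eps^2/(C'n\ln(nq^k/(\beta\eps)))$ for a large constant $C'$. For every $j$, including $j=1$, obtain $\hat Q_j$ by running $\mathrm{Fit}(\cL_{\vS_j})$ directly on the observational samples. Apply Lemmas \ref{lem:env}, \ref{lem:sk} and \ref{lem:fit}, with $\mu=\nu$ the marginal of $P$. The stated number of samples ensures that, with probability $1-\delta$,
\[
\sum_j\E_P\ln(Q_j/\hat Q_j)\le\beta\eps^2.
\]
Let $p_i$ and $\hat p_i$ be the conditional distributions that make up $Q_j$ and $\hat Q_j$, and put
\[
e_j=\sum_{V_i\in\vS_j}\KL\big(p_i(\cdot\mid\vec Z_i),\hat p_i(\cdot\mid\vec Z_i)\big)\ge0.
\]
This is a function on $\Sigma^{\Pa^+(\vS_j)}$. In both $P$ and $D_x$, the variable $V_i$ is drawn from $p_i$ given the earlier variables, where in $D_x$ we read $X$ as $x$ for $j\ge2$. So $\ln(Q_j/\hat Q_j)$ and $e_j$ have the same mean under $P$, and also under $\nu_j$. Since $e_j\ge0$, overlap gives $\E_{\nu_j}e_j\le\E_Pe_j/\beta$.

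Let $\hat D_x$ be the second Bayes net in \eqref{eq:bn} formed from the $\hat Q_j$, and let $\hat P$ be its marginal on $\vec V\setminus\{X\}$. Then
\[
\KL(P_x,\hat P)\le\KL(D_x,\hat D_x)=\sum_j\E_{\nu_j}e_j\le\eps^2.
\]
The running time, the evaluator and the generator are as in Theorem \ref{thm:main}.
\end{proof}

\end{document}
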